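# Distributed State Estimation over Time-Varying Graphs: The Bit Cost of Not Knowing the Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mitra, Richards, Bagchi and Sundaram proved that $N$ nodes exchanging real vectors can track a jointly observable LTI system at any rate $\rho$, provided their graph is strongly connected over successive intervals that do not grow too fast. We ask how many bits a message needs when the graph sequence is unknown. Let $H_\rho$ be the largest entropy, relative to $\rho$, of the dynamics that a single node cannot observe. If the interval lengths have a known bound $T$, then $TH_\rho+O(N^2\log 2T)$ bits suffice. If they have a known non-decreasing bound $T(k)$ that tends to infinity sublinearly, then the optimal length is $H_\rho T(k)$ to first order. We also prove that the cut-set value $TH_\rho$ is not sufficient in general. When one node holds all the sensors and $TH_\rho\ge N$, every observer needs $TH_\rho+\Omega(\sqrt N)$ bits, whatever its memory and coding delay. Our observer is deterministic and centrally designed. Its codes come from the probabilistic method and are not claimed to be computationally efficient.

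## I. Introduction

Consider tracking $x[k+1]=Ax[k]$ through one digital channel, with an error that decays like $\rho^k$. The data-rate theorem places the threshold at $\sum\log^+(|\zeta|/\rho)$ bits per step, summed over the eigenvalues $\zeta$ of $A$ [7], [8]. In distributed state estimation, the measurements are spread over a network and every node must track the whole state [2], [3]. For time-varying networks, Mitra et al. [1, Theorem 1] showed that joint observability permits any rate $\rho$, as long as the graphs are strongly connected over intervals of suitably limited growth. Their nodes do not know the graph sequence, but they exchange exact real vectors. This paper asks how short the messages can be if the same guarantee is to hold.

**Related Work**: Later observers for switching networks, such as [4]–[6], also exchange real vectors. Among rate-limited results, Matveev and Savkin [9] characterize multi-sensor stabilization through the dynamics on unobservable subspaces. Rego et al. [10] give sufficient conditions for a quantized distributed observer on a strongly connected network. Liu et al. [11] give a necessary condition and a sufficient condition for bounded error over noisy links. The closest estimation result is that of Li et al. [12], who determine the optimal error exponent at high signal-to-noise ratio on a fixed, known Gaussian network.

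Random linear network codes attain cut-set bounds for multicast [13]. Such bounds are also attained on broadcast erasure networks when the destinations are told the erasure pattern [14]. Our nodes are not told it. For adversarial dynamic networks, Haeupler and Karger [16] count the cost of coding headers. They disseminate $K$ indexed tokens deterministically in $O(N+K)$ rounds, with headers of order $K^2\log N$. The lower bounds in [17], [18] apply only to algorithms that forward tokens without coding. Gaps to the cut-set bound that grow with $N$ are known in a different model, Gaussian relay networks [19].

**Contributions**: First, we obtain the conclusion of [1, Theorem 1] with finite messages of nearly optimal length (Theorem 1). We assume joint observability and a known, non-decreasing, sublinear bound $T(k)$ on the interval lengths. The graphs, the interval endpoints and the size of the initial state are unknown. For constant $T$, the excess over the lower bound $TH_\rho$ depends on neither the plant nor $\rho$, and the observer tolerates disturbances of known size. For linearly growing intervals, which [1] also allows, we determine only the order of the message length (Remark 1).

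Second, we prove that a polynomial excess is unavoidable (Theorem 2). Suppose that one node holds all the sensors and $TH_\rho\ge N$. Then every observer needs $\Omega(\sqrt N)$ bits per message beyond $TH_\rho$, although every cut is crossed in every interval. To our knowledge, no such bound was known for unrestricted coding in this network model. The exact order of the excess remains open.

Several of our tools are borrowed. The varying quantizer scale follows [20]. Tracking the nodes that can distinguish two inputs is Haeupler's projection method [15], and derandomizing it by a union bound follows [16]. Li et al. [12] encode quantized local projections with a modular linear code and count their differences and wrap-arounds. Our payload code uses the same idea.

## II. Problem Formulation and Background

**System and Measurement Model**: The nodes $\mathcal V=\{1,\dots,N\}$, with $N\ge2$, monitor
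$$x[k+1]=Ax[k],\qquad y_i[k]=C_ix[k],\qquad x[k]\in\mathbb R^n. \tag{1}$$
Let $\mathcal U_i$ be the unobservable subspace of $(A,C_i)$, and let $\mathcal U_S=\bigcap_{i\in S}\mathcal U_i$. Throughout we assume joint observability, that is, $\mathcal U_{\mathcal V}=\{0\}$.

Logarithms are binary, and $\log^+=\max\{\log,0\}$. For $\rho\in(0,1)$ and nonempty $S\subseteq\mathcal V$, define
$$H_\rho(S)=\sum_{\zeta\in\operatorname{spec}(A|_{\mathcal U_S})}\log^+\frac{|\zeta|}{\rho},\qquad H_\rho=\max_{i\in\mathcal V}H_\rho(\{i\}),$$
where eigenvalues are counted with algebraic multiplicity.

**Communication Network Model**: At step $k$, each node broadcasts one word of $b[k]$ bits. It then receives the multiset of words sent by its in-neighbors in a directed graph $\mathcal G[k]$. It is told neither who sent these words nor who heard its own.

An *observer* consists of deterministic rules that produce the word and the estimate $\hat x_i[k]$ of node $i$ from $y_i[0],\dots,y_i[k]$ and the words received before step $k$. The rules may depend on $i$, $k$ and all the system matrices. They are otherwise unrestricted.

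Let $T:\mathbb N\to\mathbb N_+$ be non-decreasing. The class $\mathbb G(T)$ consists of the graph sequences that admit times $0=t_0<t_1<\cdots$ with the following properties.

- **(G1)** $t_{q+1}-t_q\le T(t_q)$ for every $q$.
- **(G2)** The union of the graphs $\mathcal G[k]$, $t_q\le k<t_{q+1}$, is strongly connected for every $q$.

The designer knows $T(\cdot)$ but not the $t_q$. Condition (G2) is condition (C3) of [1]. For constant $T$, the *aligned* class $\mathbb G^\circ(T)\subseteq\mathbb G(T)$ consists of the sequences for which one can take $t_q=qT$.

**Definition 1.** An observer *achieves rate $\rho$* on a class of graph sequences if, for every bounded set of initial states, there is a constant $c$ such that $\|\hat x_i[k]-x[k]\|\le c\rho^k$ for all $i$ and $k$, all those initial states, and all sequences in the class.

**Background**: Let $E_\mu$ be the real invariant subspace of $A$ belonging to the eigenvalues of modulus $\mu$. Choose coordinates in which these subspaces are mutually orthogonal, and write $u_\mu$ for the component of $u$ in $E_\mu$.

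Let $P_i$ be the orthogonal projector with kernel $\mathcal U_i$. Since $\mathcal U_i$ is $A$-invariant, it equals $\bigoplus_\mu(\mathcal U_i\cap E_\mu)$, so $P_i$ preserves each $E_\mu$. Joint observability makes $P=\sum_iP_i$ invertible.

Let $O_i$ be the observability matrix of node $i$. For $k\ge n$, this node can compute
$$\xi_i[k]=P_iA^{n-1}O_i^\dagger\operatorname{col}\bigl(y_i[k-n+1],\dots,y_i[k]\bigr).$$
Since $O_i^\dagger O_i=P_i$ and $P_iA^{n-1}P_i=P_iA^{n-1}$, model (1) gives $\xi_i[k]=P_ix[k]$.

## III. An Illustrative Example

Take three nodes, $A=aI_3$, $x[0]\in[0,1)^3$ and $T=1$. Let node $i$ measure the two coordinates other than the $i$-th, and suppose that $M=a/\rho\ge2$ is a power of two. Then $H_\rho=\log M$.

At step $k$, each node sends its label and the sum, modulo $M$, of the $(k+1)$-st base-$M$ digits of its two initial coordinates. Any listener knows one summand and lacks the other, so it recovers the digit it needs. Thus $H_\rho+2$ bits suffice, although the plant as a whole has entropy $3H_\rho$.

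Relaying is harder. Suppose that a node $v'$ usually hears a node $v$ directly, while a relay overhears a random half of the words of $v$. Occasionally the direct link fails. In those steps the relay hears $v$, and $v'$ hears the relay.

The relay must supply the words that $v'$ missed, but it does not know which ones they are. It can combine many words, and then a listener needs to know which words it happened to hear. Alternatively, it can be told which words were missed. Either way, bits are spent on describing the graph. This informal observation motivates both the header in Section IV and the lower bound in Section VI.

## IV. Algorithm

The observer has parameters $\rho'\in(0,\rho)$, $\varepsilon\in(0,1/3]$ and an integer $m\ge2$, chosen in Appendix A. It also uses a disturbance bound $d$, which is zero for model (1). Put $\gamma=\|A\|+2$.

Divide time into *epochs* $[s_e,s_{e+1})$ by
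$$s_0=n,\qquad T_e=\lfloor(1+\varepsilon)T(s_e)\rfloor,\qquad L_e=2N(m+1)^2T_e,\qquad s_{e+1}=s_e+L_e.$$
Epoch $e$ is *active* if $T(s_{e+1})\le T_e$, and *idle* otherwise. After an initial acquisition phase, all nodes finish each epoch $e$ with the same estimate $\bar x_e$ of $x[s_e]$ and the same scale $\sigma_e$.

**Algorithm 1** (at node $i$)

1. **Acquisition.** In each active epoch, raise a flag if $\|\xi_i[s_e]\|>(1+d)\gamma^{s_e}$, and forward any flag raised in that epoch. In the first active epoch without a flag, set $\bar x_e=0$ and $\sigma_e=(1+d)\gamma^{s_e}$. Use steps 2–4 in all later epochs.
2. **Prediction.** Set $\bar x_e^-=A^{L_{e-1}}\bar x_{e-1}$.
3. **Idle epoch.** Set $\bar x_e=\bar x_e^-$ and $\sigma_e=\gamma^{L_{e-1}}\sigma_{e-1}$.
4. **Active epoch.** Set
$$\sigma_e=\max\{(\rho')^{L_{e-1}}\sigma_{e-1},\,d\},\qquad z_i=\bigl\lfloor(\xi_i[s_e]-P_i\bar x_e^-)/\sigma_e\bigr\rfloor\in\mathbb Z^n.$$
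Learn $z=(z_1,\dots,z_N)$ through the exchange below. Then set $\bar x_e=\bar x_e^-+\sigma_eP^{-1}\sum_jz_j$.
5. **Output.** For $s_{e+1}\le k<s_{e+2}$, output $\hat x_i[k]=A^{k-s_e}\bar x_e$. Output zero until acquisition is complete.

**The exchange** has integer parameters $\ell,m,\lambda,F$ and a finite set $\mathcal Z$ known to contain $z$. It lasts $F+2N$ *frames* of $\ell$ steps, grouped into *blocks* of $2N$ frames. Each word holds the sender's label in $\lceil\log N\rceil$ bits, a header of $8N^2\lambda$ bits, and a payload in the remaining $\beta$ bits. A *broadcast* is a pair (sender, time step).

- *Storage.* In each frame, a node stores the first $m$ broadcasts that it hears from each sender, or all of them if there are fewer. The *pattern* specifies which nodes stored which broadcasts.
- *Payload.* The *record* $r_i$ is the integer vector formed by $z_i$ and one entry for each broadcast in the earlier frames. That entry is the payload if node $i$ stored the broadcast, and zero otherwise. At step $k$ of the first $F$ frames, node $i$ sends
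$$\bigl\lfloor 2^\beta\,[a_{i,k}^{\mathsf T}r_i]_p/p\bigr\rfloor. \tag{2}$$
Here $p$ is a prime, $a_{i,k}$ is a fixed integer vector, and $[\cdot]_p$ is the residue in $\{0,\dots,p-1\}$.
- *Header.* A node's *input* to a block is its own part of the pattern of the preceding block, or zero in the first block. Its *log* consists of this input and the list of broadcasts stored in earlier frames of the block, with their headers. Its header at step $k$ is a fixed function $\varphi_{i,k}$ of its log.
- *Decoding.* Each node recovers the pattern of the first $F$ frames from its logs. It then finds the element of $\mathcal Z$ that agrees with its record after frame $F$.

**Discussion of Algorithm 1:** A payload mixes everything its sender has stored, so it is useful to any listener. The storage cap keeps the description of the pattern short, even when most links are present at most steps. The header code carries this description, and it can be decoded without prior knowledge of the graph. Its cost is independent of the plant because it carries no plant data.

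## V. Performance Guarantees for Algorithm 1

### A. Statement of the Results

Theorem 1 and Proposition 2 are proved in Appendix A, and Proposition 1 in Appendix B.

**Theorem 1.** *Let (1) be jointly observable, let $\rho\in(0,1)$, and let $h>H_\rho$.*

*(i) Suppose that $T(\cdot)$ is non-decreasing and $T(k)/k\to0$. Then Algorithm 1 can be designed to achieve rate $\rho$ on $\mathbb G(T)$ with any word lengths satisfying*
$$b[k]\ \ge\ hT(k)+15N^2\lceil\log(6T(k))\rceil. \tag{3}$$

*(ii) For constant $T$, rate $\rho$ is achievable on $\mathbb G^\circ(T)$ with any word length $b\ge hT+15N^2$.*

The classical volume argument shows that the coefficient of $T(k)$ cannot be lowered.

**Proposition 1.** *If an observer achieves rate $\rho$ on $\mathbb G(T)$, then $\limsup_k b[k]/T(k)\ge H_\rho$. For constant $T$, the same holds on $\mathbb G^\circ(T)$.*

Together these give the following.

**Corollary 1.** *For constant $T$, the least constant word length $b^*$ that achieves rate $\rho$ on $\mathbb G(T)$ satisfies*
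$$TH_\rho\le b^*\le TH_\rho+15N^2\lceil\log(6T)\rceil+1.$$
*If $T(k)$ is non-decreasing, unbounded and $o(k)$, then the infimum of $\limsup_k b[k]/T(k)$ over observers that achieve rate $\rho$ on $\mathbb G(T)$ is exactly $H_\rho$.*

**Remark 1.** If $T(k)=O(k)$, a quantized form of the freshness rule of [1] achieves rate $\rho$ with $O(k)$ bits. At each step $s\ge n$ with $\|P_jx[0]\|\le2^s$, node $j$ rounds $P_jx[0]$ to the grid $\eta^s\mathbb Z^n$ and stamps the result with $s$. Every node broadcasts the newest version that it holds for each $j$.

The version stamped $s$, or a newer one, reaches all nodes within $N-1$ complete intervals. It therefore arrives by time $\Lambda(s+1)$, for a constant $\Lambda$. The error at time $k$ is then $O(\gamma^k\eta^{k/\Lambda})$, which is $O(\rho^k)$ for small $\eta$. By Proposition 1, this order is optimal when $T(k)=\Theta(k)$ and $H_\rho>0$.

**Remark 2.** As in [1], the design is centralized. Unlike [1], Theorem 1 uses a known bound on the interval lengths. For constant $T$, one finite code serves every epoch, so the number of stored variables does not grow with time. Decoding is by exhaustive search, and the transient constant can be large.

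### B. Bounded disturbances

Consider $x[k+1]=Ax[k]+w[k]$ and $y_i[k]=C_ix[k]+v_i[k]$, where $\|w[k]\|,\|v_i[k]\|\le d$ for a known $d$.

**Proposition 2.** *For constant $T$, the observers of Theorem 1, with the same word lengths, guarantee*
$$\|\hat x_i[k]-x[k]\|\le c'\rho^k+cd.$$
*The constant $c$ is independent of $x[0]$ and $d$, while $c'$ depends on $d$ and on a bound for $\|x[0]\|$. Neither depends on the graph sequence.*

## VI. The Cost of Not Knowing the Graph

Under (G2), every cut carries at least one word per interval. Counting bits across cuts therefore demands only $b\ge TH_\rho$. Our second main result, proved in Appendix C, shows that more is needed.

**Theorem 2.** *Let $T$ be constant, and suppose that an observer with $b$-bit words achieves rate $\rho$ on $\mathbb G^\circ(T)$. Then, for every nonempty $S\subseteq\mathcal V$,*
$$b\ \ge\ TH_\rho(S)+\frac1{1500}\sqrt{\min\{|S|,\ TH_\rho(S)\}}-1.$$
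*This holds even if each received word is tagged with its sender at no cost.*

The bound also applies to the larger class $\mathbb G(T)$. We have not optimized the constant.

If one node holds all the sensors, the other $N-1$ nodes form a set $S$ with $H_\rho(S)=H_\rho$. Taking $TH_\rho\ge N$ and using Theorem 1(ii) gives the following.

**Corollary 2.** *Let $b^\circ$ be the least constant word length that achieves rate $\rho$ on $\mathbb G^\circ(T)$. For every $T$, $\rho$ and $N\ge 2$, the supremum over jointly observable $N$-node systems satisfies*
$$\frac{\sqrt{N-1}}{1500}-1\ \le\ \sup\,(b^\circ-TH_\rho)\ \le\ 15N^2+1.$$

**Remark 3.** The graphs in the proof of Theorem 2 do not react to the messages. They are drawn independently in each interval from a fixed distribution. The loss comes from not knowing the outcomes of these draws.

## VII. Conclusion

For bounded or sublinearly growing connectivity intervals with a known bound, distributed estimation at rate $\rho$ needs about $H_\rho$ bits per message for each step of interval length. For a fixed bound $T$, not knowing the graph adds a cost that is bounded independently of the plant, and whose worst case grows polynomially with $N$. Three questions remain: the exponent of that polynomial, which lies in $[1/2,2]$; the exact constant for linearly growing intervals; and the construction of efficient codes.

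## Appendix A: Proofs of Theorem 1 and Proposition 2

We first construct the exchange, then count the possibilities it must separate, and finally bound the estimation error.

**Lemma 1.** *Let $\mathcal V\ne W_1\supseteq\cdots\supseteq W_{F+1}$ be random sets of nodes adapted to a filtration, with $F\ge N$. Suppose that whenever $W_f\neq\emptyset$, the conditional probability of $W_{f+1}=W_f$ is at most $\alpha$. Then*
$$\Pr(W_{F+1}\ne\emptyset)\le2^F\alpha^{F-N+2}.$$

*Proof.* If the last set is nonempty, there are at most $N-2$ strict inclusions. Hence some $F-N+2$ indices $f$ satisfy $W_{f+1}=W_f\ne\emptyset$. For a fixed choice of these indices, successive conditioning bounds the probability by $\alpha^{F-N+2}$. There are at most $2^F$ choices. ∎

A broadcast *enters* $W$ if its sender lies outside $W$ and some node of $W$ hears it. For a finite set $\mathcal Z\subset(\mathbb Z^n)^N$, put
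$$\mathcal D(\mathcal Z)=\{z-z'\ne0:\ z,z'\in\mathcal Z,\ z_i=z_i'\text{ for some }i\}.$$

**Lemma 2.** *Let $\ell,m,\lambda$ be positive integers such that an $\ell$-element set has at most $2^{m\lambda}$ subsets of size at most $m$. Let $F$ be a positive multiple of $2N$, let $b>15N^2\lambda$, and suppose that*
$$|\mathcal D(\mathcal Z)|\le2^{(b-15N^2\lambda)m(F-N)}. \tag{4}$$
*Then there is a choice of $p$, $a_{i,k}$ and $\varphi_{i,k}$ with the following property. For every $z\in\mathcal Z$, all nodes recover $z$ using $b$-bit words, provided that every nonempty proper set of nodes is entered by at least $m$ broadcasts in every frame.*

*Proof.* In each frame, the nodes of any nonempty proper set $W$ store at least $m$ distinct broadcasts from outside $W$. Indeed, either they discard none, or one of them has already stored $m$ from a single outside sender. Call a pattern *admissible* if it has this property and respects the storage cap. There are at most $2^{N(N-1)m\lambda}$ admissible patterns per frame.

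*Headers.* Choose all values of all functions $\varphi_{i,k}$ independently and uniformly. A run of one block is determined by the inputs and the admissible pattern of that block. Each of these has at most $2^{2N^2(N-1)m\lambda}$ values. There are therefore at most $2^{8N^2(N-1)m\lambda}$ pairs of runs.

Fix a pair with different inputs. Let $W_f$ be the set of nodes whose two logs agree at the start of frame $f$, and condition on the functions used in earlier frames. If $W_f\ne\emptyset$, select $m$ broadcasts from outside $W_f$ that its nodes store in frame $f$ of the first run.

For $W_{f+1}=W_f$ to hold, each selected broadcast must have the same header in both runs. The senders have different logs in the two runs, so this has probability $2^{-8N^2\lambda m}$. By Lemma 1 and a union bound, the probability that some pair with different inputs leaves some node with equal final logs is at most
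$$2^{8N^2(N-1)m\lambda}\cdot2^{2N}\cdot2^{-8N^2\lambda m(N+2)}=2^{2N-24N^2m\lambda}<1.$$
Thus there are functions for which each node's final log determines all the inputs. Use them in every block. After the last block, every node knows the pattern of the first $F$ frames.

*Payloads.* Put $M=2^\beta$, and note that $\beta-1\ge b-9N^2\lambda$. Choose a prime $p$ larger than $M$ and than the absolute value of every entry of every element of $\mathcal D(\mathcal Z)$. Choose the $a_{i,k}$ independently and uniformly modulo $p$.

Consider two runs with the same pattern, and suppose that the records of a sender $i$ differ by $\delta$. If $\delta=0$, its two payloads agree. Otherwise, by (2), they differ by
$$\lfloor M[a_{i,k}^{\mathsf T}\delta]_p/p\rfloor+\omega,\qquad \omega\in\{0,1,-M,1-M\}, \tag{5}$$
where $\omega$ accounts for rounding and wrap-around.

Now fix an element of $\mathcal D(\mathcal Z)$, an admissible pattern on $F$ frames, and a value of $\omega$ for each stored broadcast. The number of such choices is at most
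$$|\mathcal D(\mathcal Z)|\cdot2^{FN(N-1)m\lambda}\cdot4^{FN(N-1)m}\le|\mathcal D(\mathcal Z)|\,2^{3FN(N-1)m\lambda}.$$
For each choice, define record differences recursively, using zero when $\delta=0$ and (5) otherwise. All their entries have absolute value less than $p$.

Let $W_f$ be the set of nodes with zero difference at the start of frame $f$. For a sender outside $W_f$, the residue in (5) is uniform given the earlier frames. Hence (5) vanishes with probability at most $\lceil p/M\rceil/p\le2/M$, independently for distinct broadcasts in the frame. Lemma 1 applies with $\alpha=2^{-(\beta-1)m}$.

By (4), the probability that some choice has $W_{F+1}\neq\emptyset$ is at most
$$2^{\,3FN(N-1)m\lambda+F-6N^2\lambda m(F-N)}\le2^{F-3FNm\lambda}<1,$$
where we used $F-N\ge F/2$. Fix coefficients for which no choice has this property.

Let $z\ne z'$ lie in $\mathcal Z$, and run both with the same admissible pattern. If $z_i\ne z_i'$, the records of node $i$ differ from the start. If $z_i=z_i'$, the difference of the two runs is one of the recursions above, so the final records of node $i$ again differ. Each node knows the pattern, so it can identify $z$. ∎

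In the presence of disturbances, $\|\xi_i[k]-P_ix[k]\|\le c_1d$ for a constant $c_1$. Put
$$a=c_1+\sqrt n,\qquad c_0=Na\|P^{-1}\|\ge1.$$
For a constant $c_2\ge1$ and an integer $L\ge2$, put $\varrho_\mu=c_2L^n\max\{1,\mu/\rho'\}^L$. Let $\mathcal Z_L$ be the set of $z\in(\mathbb Z^n)^N$ for which some $u\in\mathbb R^n$ satisfies
$$\|u_\mu\|\le\varrho_\mu\ \text{ for all }\mu,\qquad\|z_j-P_ju\|\le a\ \text{ for all }j. \tag{6}$$

**Lemma 3.** *There is a constant $c_3$, independent of $L$, such that $|\mathcal D(\mathcal Z_L)|\le L^{c_3}2^{LH_{\rho'}}$.*

*Proof.* Let $z,z'\in\mathcal Z_L$ have $z_i=z_i'$, with corresponding vectors $u,u'$ in (6). Then $\|P_i(u-u')\|\le2a$. The vector $v=(I-P_i)(u-u')$ lies in $\mathcal U_i$ and satisfies
$$\|v_\mu\|\le2\varrho_\mu,\qquad\|z_j-z_j'-P_jv\|\le4a\quad\text{for all }\mu\text{ and }j.$$
A ball of radius $2\varrho\ge2$ in dimension $q$ can be covered by $(5\varrho)^q$ unit balls. The possible vectors $v$ are therefore covered by at most
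$$\prod_\mu(5\varrho_\mu)^{\dim(\mathcal U_i\cap E_\mu)}\le(5c_2L^n)^n\,2^{LH_{\rho'}(\{i\})}$$
balls of radius $\sqrt n$. Each ball allows at most $(8a+2\sqrt n+1)^{nN}$ integer vectors $z-z'$. Summing over $i$ proves the claim. ∎

*Proof of Theorem 1 and Proposition 2.*

**Design of the parameters:** By continuity, choose $\rho'<\rho$ with $H_{\rho'}<h$. Then choose $\varepsilon\le1/3$ with $H_{\rho'}<h/(1+\varepsilon)$.

The Jordan form gives $\|A^j|_{E_\mu}\|=O\bigl((1+j)^{n-1}\max\{\mu,\rho'\}^j\bigr)$. We can therefore fix $c_2\ge1$ so that, for all $\mu$ and all $L\ge2$,
$$c_0(\rho')^{-L}\|A^L|_{E_\mu}\|+\sum_{j<L}\|A^j|_{E_\mu}\|\le c_2L^n\max\{1,\mu/\rho'\}^L. \tag{7}$$
Finally, take $m$ so large that
$$LH_{\rho'}+c_3\log L\le\frac{h\,m(2m-1)}{2(1+\varepsilon)(m+1)^2}\,L\qquad\text{for all }L\ge2N(m+1)^2. \tag{8}$$

In an active epoch, run the exchange with $\mathcal Z=\mathcal Z_{L_e}$ and
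$$\ell=(m+1)T_e,\quad F=2Nm,\quad\lambda=\lceil\log(6T(s_e))\rceil,\quad b=\lceil hT(s_e)\rceil+15N^2\lambda.$$
It lasts exactly $L_e$ steps. Its words fit into the lengths (3), because $T$ is non-decreasing. We check the hypotheses of Lemma 2.

- Every connectivity interval that meets the epoch has length at most $T_e$. Each frame thus contains $m$ complete intervals. By (G2), every nonempty proper set is entered at $m$ distinct steps.
- A frame has at most $(3\ell/m)^m\le(6T(s_e))^m\le2^{m\lambda}$ subsets of size at most $m$.
- The exponent in (4) is at least $hT(s_e)Nm(2m-1)$, which is at least the right side of (8) at $L=L_e$. Lemma 3 then gives (4).

**Convergence analysis:** If epoch $e$ is idle, then $T(s_{e+1})>(1+\varepsilon)T(s_e)$, since $T$ takes integer values. Summing a geometric series gives
$$\sum_{e'\le e,\ e'\text{ idle}}L_{e'}=O(T(s_e))=o(s_e). \tag{9}$$
In particular, infinitely many epochs are active.

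An active epoch contains at least $N-1$ complete intervals, so all nodes learn whether a flag was raised. Also $\|x[k]\|\le(\gamma-1)^k\max\{\|x[0]\|,d\}$. Acquisition therefore ends in an epoch $e_0$ that is bounded on bounded sets of initial states.

We claim that, for all $e\ge e_0$,
$$\|x[s_e]-\bar x_e\|\le c_0\sigma_e,\qquad\sigma_e\ge d. \tag{10}$$
The second inequality is immediate from the algorithm. We prove the first by induction.

In epoch $e_0$ no flag is raised, so $\|P_ix[s_e]\|\le(1+c_1)\sigma_e\le a\sigma_e$ for every $i$. Summing over $i$ and applying $P^{-1}$ gives (10).

An error bound that is at least $d$ grows by a factor of at most $\gamma$ per step of prediction. This proves (10) in an idle epoch.

In an active epoch, put $u=(x[s_e]-\bar x_e^-)/\sigma_e$. The induction hypothesis, (7) and $L_{e-1}\le L_e$ give the first condition in (6) with $L=L_e$. The definition of $z_j$ and the inequality $\sigma_e\ge d$ give the second. Thus $z\in\mathcal Z_{L_e}$, and all nodes recover it. Then
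$$\|\bar x_e-x[s_e]\|=\sigma_e\Bigl\|P^{-1}\sum_j(z_j-P_ju)\Bigr\|\le c_0\sigma_e,$$
which proves (10).

For $s_{e+1}\le k<s_{e+2}$, the output error is at most $c_0\sigma_e\gamma^{k-s_e}$, and $k-s_e=O(T(k))$. If $d=0$, the recursion for $\sigma_e$ and (9) give
$$\sigma_e\le\sigma_{e_0}(\rho')^{s_e-s_{e_0}}(\gamma/\rho')^{O(T(s_e))}.$$
The error is therefore at most a constant times $(\rho')^k2^{o(k)}$, which is $O(\rho^k)$. The steps before acquisition affect only the constant, and no bound depends on the graph sequence. This proves part (i).

If $T$ is constant, every epoch is active and $k-s_e$ is bounded. Moreover, $\sigma_e\le\sigma_{e_0}(\rho')^{s_e-s_{e_0}}+d$. This gives Proposition 2 on $\mathbb G(T)$.

On $\mathbb G^\circ(T)$, let each node repeat one word throughout each interval. The interval then acts as one step with a strongly connected graph, and Lemma 2 applies with $\ell=m=\lambda=1$. Use epochs of $L=(F+2N)T$ steps that start at multiples of $T$. For large $F$ we have $LH_{\rho'}+c_3\log L\le hT(F-N)$, so (4) holds. The convergence analysis is unchanged. This proves part (ii) and the rest of Proposition 2. ∎

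## Appendix B: Proof of Proposition 1

The next lemma is the volume argument of [7], [8], applied to an unobservable subspace as in [9].

**Lemma 4.** *Suppose that an observer achieves rate $\rho$ on some class, and let $H_\rho(S)>0$. For each $k$ there is a finite set $\mathcal X_k\subset\mathcal U_S$ with $\log|\mathcal X_k|\ge kH_\rho(S)-O(1)$ that has the following property. For each $i\in S$, one function of what node $i$ receives before step $k$ returns $x[0]$, for all $x[0]\in\mathcal X_k$ and all graph sequences in the class.*

*Proof.* Let $\mathcal W=\mathcal U_S\cap\bigoplus_{\mu>\rho}E_\mu$ and $q=\dim\mathcal W$. On $\mathcal W$, the map $A^k$ multiplies volume by $\rho^{qk}2^{kH_\rho(S)}$. Let $c$ be the constant of Definition 1 for the unit ball.

In the image of the unit ball of $\mathcal W$ under $A^k$, take a maximal set of points with pairwise distances greater than $2c\rho^k$. The balls of that radius around these points cover the image. There are therefore at least $(2c)^{-q}2^{kH_\rho(S)}$ points. Let $\mathcal X_k$ consist of their preimages in $\mathcal W$.

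For these initial states, node $i$ measures zero, so its estimate depends only on what it receives. The point nearest to $\hat x_i[k]$ is $A^kx[0]$. ∎

*Proof of Proposition 1.* Assume $H_\rho>0$, and let node $i$ attain this maximum. Put $t_{q+1}=t_q+T(t_q)$. Use a fixed directed cycle through all nodes at the steps $t_q$, and no edges at other steps. For constant $T$, this sequence is aligned.

By Lemma 4,
$$\sum_{q<Q}b[t_q]\ge t_QH_\rho-O(1)=H_\rho\sum_{q<Q}T(t_q)-O(1).$$
Letting $Q\to\infty$ proves the claim. Node $i$ always hears the same sender, so the argument also covers tagged words. ∎

## Appendix C: Proof of Theorem 2

We place many copies of the relay from Section III in series. All feedback to the relays passes through two nodes that have few bits to spare, so most relays cannot learn which words were missed. A relay must then combine many words. Additional listeners, which also have few bits to spare, make this too expensive. Lemmas 5–7 prove this for arbitrary rules.

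Write $\mathsf H$, $\mathsf I$ and $\mathsf D$ for Shannon entropy, mutual information and relative entropy, and $h_2$ for binary entropy. We use the variational inequality
$$\mathbb E_{\mathbb P}f\le\mathsf D(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}2^f. \tag{11}$$
The observer's rules are extended arbitrarily to histories that never occur.

Put $H=TH_\rho(S)$. We may assume $H>0$, so $S\ne\mathcal V$. Proposition 1 gives $b\ge H$. Define
$$\Delta=b-H+1\ge1,\quad w=\lceil10^5\Delta\rceil,\quad\theta=1/w,\quad G=\lceil6\Delta\rceil,\quad J=Gw.$$
We must prove that $\min\{|S|,H\}\le(1500\Delta)^2$. Assume that $|S|>(1500\Delta)^2$, so that $|S|\ge2J+G+1$. We will show that $b\le10^6\Delta^2$.

**The random graphs.** Edges occur only at the first step of each interval, which we call a *round*. In $S$, name distinct chain nodes $v_0,\dots,v_J$, relays $u_1,\dots,u_J$ and listeners $o_1,\dots,o_G$. Divide the stages $1,\dots,J$ into $G$ consecutive groups of size $w$.

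The following edges are present in every round. The unnamed nodes form a fixed directed path. Its first node hears all the named nodes, and its last node is heard by $v_0$. Every relay hears $v_J$.

In each round, independently for each group $g$, select one stage of that group uniformly. The remaining edges are as follows.

- If stage $j$ is selected, then $u_j$ hears $v_{j-1}$, and both $v_j$ and $o_g$ hear $u_j$.
- Otherwise $v_j$ hears $v_{j-1}$, and $u_j$ hears $v_{j-1}$ independently with probability $1/2$.

Each such graph is strongly connected. All nodes reach $v_0$ through the fixed path. From $v_0$ one reaches the whole chain, then every relay, and then every listener and the fixed path.

Consider the rounds $1,\dots,L$. Let $U_j$ be the set of rounds in which stage $j$ is selected, and let $R_j\supseteq U_j$ be the set in which $u_j$ hears $v_{j-1}$. Put $\pi_j=(U_j,R_j)$ and $\pi=(\pi_1,\dots,\pi_J)$.

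Let $X=x[0]$ be uniform on the set $\mathcal X_{LT}$ of Lemma 4 and independent of $\pi$. Fix $L$ so large that $\mathsf H(X)\ge(b-\Delta)L$.

Let $Y_v$ denote everything received by node $v$, including the tags. For a named node, $Y_v$ determines $X$, so $\mathsf H(Y_v\mid X)=\mathsf H(Y_v)-\mathsf H(X)$. The nodes $v_0$, $v_J$ and $o_g$ hear one word per round, from one, two and $w$ possible senders respectively. With $Z=(Y_{v_0},Y_{v_J})$, this gives
$$\mathsf H(Z\mid X)\le3\Delta L,\qquad\mathsf H(Y_{o_g}\mid X)\le(\Delta+\log w)L. \tag{12}$$

**Two quantities for each relay.** Put $\Theta_j=(Z,\pi_1,\dots,\pi_{j-1})$. This determines $X$ and the words of $v_0$ and $v_J$. By induction along the chain, it also determines the words of $v_{j-1}$.

For $R\subseteq\{1,\dots,L\}$, feed the rule of $u_j$ the actual words of $v_J$, together with the actual words of $v_{j-1}$ in the rounds of $R$. Let $m_t(R)$ be the word it produces in round $t$. This word depends only on $\Theta_j$ and $R\cap\{1,\dots,t-1\}$. The word actually sent is $m_t(R_j)$.

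Given $\Theta_j$ and $U_j$, partition the sets of rounds into the classes
$$\mathcal C(R)=\{R':m_t(R')=m_t(R)\text{ for all }t\in U_j\}.$$
Define
$$\nu_j=L-\log|\mathcal C(R_j)|,\qquad\psi_j=\frac1{|\mathcal C(R_j)|}\sum_{R\in\mathcal C(R_j)}|R\cap U_j|.$$
Informally, $\nu_j$ measures how much the relay's words in the rounds $U_j$ reveal about when it listened. The quantity $\psi_j$ measures how many of the words missed by $v_j$ are needed to produce them.

Let $\mathbb Q_j$ be the following reference law for $(\Theta_j,U_j,R_j)$. The three variables are independent, and $\Theta_j$ has its true law. Each round belongs to $U_j$ with probability $\theta$ and to $R_j$ with probability $1/2$, all independently. Let $D_j$ be the relative entropy of the true law with respect to $\mathbb Q_j$. Expectations without a subscript refer to the true law.

**Lemma 5.** $\displaystyle\frac1J\sum_jD_j\le3\theta L$ *and* $\displaystyle\frac1J\sum_j\mathbb E\nu_j\le21\Delta\theta L$.

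*Proof.* The true law of $\pi_j$ differs from the reference law only in forcing $U_j\subseteq R_j$. This costs one bit for each round in $U_j$, so $D_j=\mathsf I(\Theta_j;\pi_j)+\theta L$. By the chain rule,
$$\sum_j\mathsf I(\Theta_j;\pi_j)=\Bigl(\sum_j\mathsf H(\pi_j)-\mathsf H(\pi)\Bigr)+\mathsf I(Z;\pi).$$
The term in parentheses equals $GL\,(wh_2(1/w)-\log w)$, which is at most $1.45\,GL$. Since $X$ is independent of $\pi$, (12) gives
$$\mathsf I(Z;\pi)\le\mathsf H(Z\mid X)\le3\Delta L\le GL/2.$$
As $G=J\theta$, the first bound follows.

Let $\Omega_j=(m_t(R_j))_{t\in U_j}$. Then $2^{-\nu_j}=\mathbb Q_j(\Omega_j\mid\Theta_j,U_j)$. The chain rule and data processing for relative entropy give
$$\mathbb E\nu_j\le\mathsf H(\Omega_j\mid\Theta_j,U_j)+D_j.$$

Let stage $j$ belong to group $g$. The variable $\Omega_j$ is a function of $(\Theta_j,\pi_j)$, and also a function of $(Y_{o_g},U_j)$. Hence
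$$\mathsf H(\Omega_j\mid\Theta_j,U_j)=\mathsf I(\Omega_j;R_j\mid\Theta_j,U_j)\le\mathsf I(Y_{o_g};\pi_j\mid\Theta_j).$$
Since $\Theta_{j+1}=(\Theta_j,\pi_j)$, the right sides sum over the group to at most $\mathsf H(Y_{o_g}\mid X)$. By (12), the average of $\mathbb E\nu_j$ is at most $(\Delta+\log w+3)\theta L$. Finally, $\log w\le17+\log\Delta$ gives $\Delta+\log w+3\le21\Delta$. ∎

The next lemma expresses that $v_j$ cannot afford to lose the missed words.

**Lemma 6.** $b\,\mathbb E\psi_j\ge b\theta L-\Delta L-\mathbb E\nu_j$.

*Proof.* Let $Y$ be the sequence of $L$ words heard by $v_j$. The pair $(Y,\pi)$ determines $X$, so $\mathsf H(Y\mid\pi)\ge(b-\Delta)L$.

For fixed $\pi$, define a distribution $\Gamma_\pi$ on such sequences by a simulation. The nodes $u_i,v_i$ with $i\ge j$ measure zero and hear only each other and $v_{j-1}$. Run these nodes with the patterns $\pi$, with two changes. Replace the words of $v_{j-1}$ by independent uniform words, and replace $R_j$ by a uniformly random set $R$. Let $\Gamma_\pi$ be the law of the words heard by $v_j$.

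Suppose that $R\in\mathcal C(R_j)$, and that the random words equal the actual words of $v_{j-1}$ in all rounds outside $U_j$ and all rounds in $R\cap U_j$. We claim that the simulation then reproduces $Y$.

If it does so before round $t$, it also reproduces the words of $v_J$ up to round $t$, since these are determined by $\pi$ and the earlier words heard by $v_j$. The simulated relay therefore sends $m_t(R)$. If $t\in U_j$, this equals $m_t(R_j)$. If $t\notin U_j$, then $v_j$ hears the actual word of $v_{j-1}$. The claim follows by induction.

The claim and Jensen's inequality give
$$\Gamma_\pi(Y)\ge2^{-L}\sum_{R\in\mathcal C(R_j)}2^{-b(L-|U_j|+|R\cap U_j|)}\ge2^{-\nu_j-b(L-|U_j|+\psi_j)}.$$
Consequently,
$$(b-\Delta)L\le\mathsf H(Y\mid\pi)\le\mathbb E\log\frac1{\Gamma_\pi(Y)}\le\mathbb E\nu_j+bL-b\theta L+b\,\mathbb E\psi_j.\qquad∎$$

The last lemma bounds $\psi_j$ from above. It uses the fact that a relay chooses its word before learning whether it hears $v_{j-1}$ in that round.

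**Lemma 7.** $32\bigl(\mathbb E\psi_j-\tfrac34\theta L\bigr)\le D_j+2304\,\theta\,\mathbb E\nu_j$.

*Proof.* Put $f=32(\psi_j-\tfrac34|U_j|)-2304\,\theta\nu_j$. By (11), it suffices to prove that $\mathbb E_{\mathbb Q_j}2^f\le1$. Fix $\Theta_j$, and let $B_t$ be the indicator of $t\in U_j$.

Among the sets in $\mathcal C(R)$ that agree with $R$ before round $t$, let $p_t(R)$ be the fraction that contain $t$. Any set $R'$ that agrees with $R$ before round $t$ automatically has $m_s(R')=m_s(R)$ for all $s\le t$. Therefore *$p_t(R)$ depends on $U_j$ only through $B_{t+1},\dots,B_L$.*

For $R$ uniform in one class, $p_t(R)$ is the conditional probability that $t\in R$, given the earlier rounds. By this observation and the chain rule for entropy, $\psi_j$ and $\nu_j$ are the averages over $R\in\mathcal C(R_j)$ of
$$\sum_tB_tp_t(R)\qquad\text{and}\qquad\sum_t\bigl(1-h_2(p_t(R))\bigr),$$
respectively.

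Apply Jensen's inequality within each class. Under $\mathbb Q_j$, the set $R_j$ is uniform and independent of $U_j$. Writing $p_t=p_t(R_j)$, we obtain
$$\mathbb E_{\mathbb Q_j}2^f\le\mathbb E_{\mathbb Q_j}\prod_{t=1}^L2^{\,32B_t(p_t-3/4)-2304\,\theta(1-h_2(p_t))}.$$

Fix $R_j$ and average over $B_1,B_2,\dots,B_L$, in that order. The factors with index greater than $t$ do not involve $B_t$. The average of the $t$-th factor over $B_t$ is
$$\bigl(1-\theta+\theta\,2^{32(p_t-3/4)}\bigr)\,2^{-2304\,\theta(1-h_2(p_t))}.$$
If $p_t\le3/4$, this is at most one. If $p_t>3/4$, then $1-h_2(p_t)>1/6$, and it is at most $(1+256\theta)2^{-384\theta}\le1$. The expectation of the product is therefore at most one. ∎

*Proof of Theorem 2.* Let $\bar\psi=(J\theta L)^{-1}\sum_j\mathbb E\psi_j$. Lemmas 5 and 7 give
$$\bar\psi\le\frac34+\frac{3+2304\cdot21\Delta/w}{32}\le\frac78.$$
Lemmas 5 and 6 give
$$\bar\psi\ge1-\frac{\Delta(w+21)}b.$$
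Hence $H\le b\le8\Delta(w+21)\le10^6\Delta^2$. In all cases, therefore, $\min\{|S|,H\}\le(1500\Delta)^2$. Substituting $\Delta=b-H+1$ proves the theorem. ∎
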